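\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\text{NE-gap}}

\begin{document}
\title{A Likelihood-Ratio Analysis of Natural Policy Gradient for Partially Observable Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short proof of the convergence bound of Yang and Doan for the internal state natural policy gradient method in partially observable Markov potential games. The main difficulty is that all agents update at once. We handle it by applying $e^z\geq 1+z$ to the likelihood ratio of two consecutive joint policies. The logarithm of this ratio is a sum over agents, so no interaction terms appear, and each agent's contribution is controlled by the variance of its own advantage. The proof is self-contained and recovers the bound with its stated step size and approximation error. It also shows that the approximation error is at most linear in the belief mismatch, and that the step size need not decrease with the number of agents.
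\end{abstract}

\section{Introduction}
Partially observable Markov potential games (POMPGs) describe agents that have aligned incentives but different information. Yang and Doan \cite{YD} studied a natural policy gradient (NPG) method for these games, combining common information \cite{Nayyar} with finite internal states \cite{Cayci}. Their theorem bounds the average Nash equilibrium (NE) gap over $T$ iterations by an $\mathcal{O}(1/\sqrt{T})$ term plus an error caused by compressing the common information.

Their argument follows that of Zhang et al.\ \cite{Zhang} for fully observable Markov potential games (MPGs). It splits the joint update along a chain of hybrid policies, absorbs the interaction terms into Kullback--Leibler (KL) divergences by Pinsker's inequality, and bounds the logarithm of the softmax normalizer from below. A belief-dependent performance difference lemma, modeled on \cite{Cayci}, accounts for partial observability. For MPGs, Alatur et al.\ \cite{Alatur} refined the hybrid argument with ideas from static games \cite{Cen}, reducing the iteration complexity from order $n$ to order $\sqrt{n}$ for $n$ agents. Jordan and Kamgarpour \cite{Jordan} analyze a different algorithm for POMPGs with decoupled dynamics.

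We start instead from a logarithmic lower bound on the return. This bound is known: it comes from the expectation-maximization view of policy search \cite{Dayan,LeRoux}, and the form we use is due to Ghosh et al.\ \cite[Sec.~3.4]{Ghosh}. Related bounds give monotone improvement for decentralized controllers \cite{Kumar} and, through the Baum--Eagon inequality, for linear multiplicative weights in congestion games \cite{PPP}. We reprove it in three lines.

\noindent\textbf{Main Contributions.} We observe that this lower bound separates a simultaneous NPG step into single-agent terms, and we use this to prove \cite[Theorem~1]{YD}. The proof needs no hybrid policies, KL divergences, Pinsker's inequality or belief-dependent performance difference lemma. Partial observability enters through one total variation estimate. The same computation gives a smaller error term and allows step sizes up to $n$ times larger.

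\section{Problem Formulation}
\subsection{POMPGs with information sharing}
We use the model of \cite{YD}, in which the state, observation and action sets are finite. At time $k$ the hidden state is $x^k$, and agent $i\in\{1,\dots,n\}$ observes $y_i^k\sim\Omega_i(\cdot|x^k)$. It also holds a local memory $m_i^k$ and the common information $c^k$. A policy is a sequence of rules, one for each $k$, for drawing the action $u_i^k$ given $(y_i^k,m_i^k,c^k)$. After acting, the agent adds a part $z_i^k$ of $(m_i^k,y_i^k,u_i^k)$ to the common information and keeps a part as $m_i^{k+1}$, according to a fixed protocol. The next state is $x^{k+1}\sim P(\cdot|x^k,u^k)$.

Fix an initial distribution and a discount factor $\beta\in(0,1)$. Given rewards $r_i$ and a potential $\phi$, let
\[
J_i(\pi)=\E^\pi\sum_{k\geq0}\beta^kr_i(x^k,u^k),\quad
\Phi(\pi)=\E^\pi\sum_{k\geq0}\beta^k\phi(x^k,u^k).
\]
The game is a POMPG if, for all $i$ and all policies $\pi$ and $\pi_i'$,
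\begin{equation}
J_i(\pi_i',\pi_{-i})-J_i(\pi)=\Phi(\pi_i',\pi_{-i})-\Phi(\pi).
\label{eq:potential}
\end{equation}
The potential is normalized so that $0\leq\phi\leq\phi_{\max}$ (see Remark~\ref{rem:sign}), and we write $B=\phi_{\max}/(1-\beta)$.

\subsection{Finite Internal State-Based Policies}
The shared internal state $w^k$ is a finite-valued function of $c^k$, updated from $(w^k,z^k,u^k)$. The local internal state $l_i^k$ is a finite-valued function of $m_i^k$. A finite-state controller (FSC) is a stationary rule $\pi_i(u_i|\hat h_i)$, where $\hat h_i=(w,l_i,y_i)$. Let $\Pi=\Pi_1\times\dots\times\Pi_n$ be the set of joint FSCs. Equilibria are sought in this class, so
\[
\gap(\pi)=\max_i\sup_{\pi_i'\in\Pi_i}\big(J_i(\pi_i',\pi_{-i})-J_i(\pi)\big).
\]

The tuple $s=(w,x,y,m)$ is a controlled Markov chain, and we call its initial law $\xi$. It determines every $\hat h_i$. Hence a joint FSC is a stationary policy $\pi(u|s)=\prod_i\pi_i(u_i|\hat h_i)$ for this chain. For a reward $r$, define
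\begin{align*}
Q_r^\pi(s,u)&=\E^\pi\Big[\sum_{k\geq0}\beta^kr(x^k,u^k)\,\Big|\,s^0=s,\ u^0=u\Big],\\
V_r^\pi(s)&=\sum_u\pi(u|s)Q_r^\pi(s,u),\\
d^\pi(s)&=(1-\beta)\sum_{k\geq0}\beta^k\,{\Pr}^\pi(s^k=s).
\end{align*}

\section{Internal State Natural Policy Gradient}
Agent $i$ evaluates an action by averaging over what it does not see. With $s\sim\nu$ and $u\sim\pi(\cdot|s)$, set
\begin{equation}
\begin{aligned}
Q_i^\pi(\hat h_i,u_i)&=\E_{\nu\otimes\pi}\big[Q_{r_i}^\pi(s,u)\,\big|\,\hat h_i,u_i\big],\\
A_i^\pi(\hat h_i,u_i)&=Q_i^\pi(\hat h_i,u_i)-\sum_{u_i'}\pi_i(u_i'|\hat h_i)Q_i^\pi(\hat h_i,u_i').
\end{aligned}
\label{eq:adv}
\end{equation}
The law $\nu$ is left implicit in \cite{YD}. The Fisher-preconditioned gradient there corresponds to $\nu=d^\pi$. The value functions in its appendix are conditioned on the initial information, which corresponds to $\nu=\xi$ and presupposes $\xi(\hat h_i)>0$. Our proof covers both choices.

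Starting from any softmax policy $\pi^0$, and with $\alpha=\eta/(1-\beta)$, all agents simultaneously perform the update
\begin{equation}
\pi_i^{t+1}(u_i|\hat h_i)=\pi_i^t(u_i|\hat h_i)\,
\frac{\exp\big(\alpha A_i^{\pi^t}(\hat h_i,u_i)\big)}{g_i^t(\hat h_i)},
\label{eq:npg}
\end{equation}
where $g_i^t$ is the normalizer. Every iterate has full support.

\section{Main Results}
The bound involves three constants from \cite{YD}. The first two are
\[
M=\sup_{\pi\in\Pi}\max_{i,\hat h_i}\frac1{d^\pi(\hat h_i)},\qquad
a=\min_{t<T,\,i,\,\hat h_i}\ \sum_{u_i^*}\pi_i^t(u_i^*|\hat h_i),
\]
where $u_i^*$ ranges over the maximizers of $Q_i^{\pi^t}(\hat h_i,\cdot)$. As in \cite{YD}, we assume $M<\infty$. Note that $0<a\leq1\leq M$.

For the third, let $b(\cdot|c)$ be the conditional law of $(x,y,m)$ given the common information, and let $b(\cdot|w)$ be the belief attached to the internal state $w$. Then
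\[
d_b=\sup\|b(\cdot|c)-b(\cdot|w)\|_{\text{TV}}.
\]
The supremum covers every $c$ arising at any time under a policy in $\Pi$, with $w$ its compression, and $\|\cdot\|_{\text{TV}}=\frac12\|\cdot\|_1$.

\begin{thm}\label{thm:main}
Let $0<\eta\leq(1-\beta)^2/(2\phi_{\max})$ and put $\rho=Mnd_b/(a(1-\beta))$. The iterates \eqref{eq:npg} satisfy
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\gap(\pi^t)\leq
\sqrt{\frac{2M\phi_{\max}}{a(1-\beta)\eta T}}+B\min\{1,20\rho\}.
\label{eq:general}
\end{equation}
In particular, for $\eta=(1-\beta)^2/(2n\phi_{\max})$,
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\gap(\pi^t)\leq
\sqrt{\frac{4M\phi_{\max}^2}{(1-\beta)^3}\cdot\frac{n}{aT}}+\varepsilon_{\text{FSC}},
\label{eq:YD}
\end{equation}
where
\[
\varepsilon_{\text{FSC}}=\frac{2\sqrt2\,\phi_{\max}}{1-\beta}\sqrt{d_b^2+\frac{3Mn}{a(1-\beta)}\,d_b}.
\]
\end{thm}

\begin{remark}
Inequality \eqref{eq:YD} is \cite[Theorem~1]{YD}. The $\mathcal{O}(\sqrt{n/(aT)})$ term derived there is the one above with $12$ in place of $4$. The error in \eqref{eq:general} is of order $d_b$, whereas $\varepsilon_{\text{FSC}}$ is of order $\sqrt{d_b}$.
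\end{remark}

\begin{remark}\label{rem:sign}
The normalization $\phi\geq0$ is used tacitly in \cite{YD}, where $\Phi(\pi^T)-\Phi(\pi^0)$ is bounded by $\phi_{\max}/(1-\beta)$. For a general potential, subtract $\phi_{\min}$ and read $\phi_{\max}$ as $\phi_{\max}-\phi_{\min}$, as in \cite{Zhang}. Some normalization is necessary. Take one agent with no observations or memory, binary states and actions, $x^0$ uniform, $x^{k+1}=u^k$, and $r_1=\phi=\epsilon-\mathbf 1\{x\neq u\}$. The uniform policy is a fixed point of \eqref{eq:npg} with $a=M=1$ and gap $\beta/(2(1-\beta))$, while $\varepsilon_{\text{FSC}}\to0$ as $\phi_{\max}=\epsilon\downarrow0$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}
We use $d_b$ only through the following observation. Let $\pi'\in\Pi$. Since $w^k$ is a function of $c^k$, both $d^{\pi'}(\cdot|w)$ and $\nu(\cdot|w)$ are mixtures of beliefs $b(\cdot|c)$ whose $c$ compresses to $w$. Each is therefore within $d_b$ of $b(\cdot|w)$, and their $\ell_1$ distance is at most $4d_b$. Thus, for every bounded function $f(s)$,
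\begin{equation}
\E_{d^{\pi'}}[f]\leq\max_w\E_\nu[f\,|\,w]+4d_b\|f\|_\infty.
\label{eq:belief}
\end{equation}

Let $\Gamma_t=\max_{i,\hat h_i,u_i}A_i^{\pi^t}(\hat h_i,u_i)\geq0$ be the largest advantage at iteration $t$. We need three lemmas, which are proved in the Appendix. The first two are routine, and the third is the main step.

\begin{lem}\label{lem:team}
Replacing $r_i$ by $\phi$ in \eqref{eq:adv} does not change $A_i^\pi$.
\end{lem}

By this lemma and \eqref{eq:potential}, the replacement changes neither the iterates, nor the constants, nor the NE-gap. \emph{From now on we take $r_i=\phi$ for all $i$.} All action values and NE-gaps then lie in $[0,B]$.

\begin{lem}\label{lem:gap}
For every $t$, $(1-\beta)\,\gap(\pi^t)\leq\Gamma_t+4Bd_b$.
\end{lem}

\begin{lem}\label{lem:ascent}
If $\alpha B\leq1/2$, then for every $t$,
\[
\frac{1-\beta}{\alpha}\big(\Phi(\pi^{t+1})-\Phi(\pi^t)\big)\geq\frac{a}{2M}\Gamma_t^2-8nBd_b\Gamma_t.
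\]
\end{lem}

\noindent\textbf{Proof of Theorem \ref{thm:main}}: The condition on $\eta$ says that $\alpha B\leq1/2$. Let $\bar\Gamma=\frac1T\sum_{t<T}\Gamma_t$. Average Lemma~\ref{lem:ascent} over $t$, using $\bar\Gamma^2\leq\frac1T\sum_{t<T}\Gamma_t^2$ and $0\leq(1-\beta)\Phi\leq\phi_{\max}$. This gives
\[
\bar\Gamma^2\leq\frac{2M\phi_{\max}}{a\alpha T}+\frac{16MnBd_b}{a}\,\bar\Gamma.
\]
For $p,q\geq0$, the inequality $\bar\Gamma^2\leq p+q\bar\Gamma$ implies $\bar\Gamma\leq\sqrt p+q$. By Lemma~\ref{lem:gap}, the average gap is therefore at most
\[
\sqrt{\frac{2M\phi_{\max}}{a(1-\beta)\eta T}}+\frac{Bd_b}{1-\beta}\Big(\frac{16Mn}{a}+4\Big).
\]
The second term is at most $20B\rho$, because $Mn/a\geq1$. The average gap is also at most $B$, so \eqref{eq:general} follows. Finally,
\[
B\min\{1,20\rho\}\leq B\sqrt{20\rho}\leq B\sqrt{8d_b^2+24\rho}=\varepsilon_{\text{FSC}},
\]
and substituting the step size gives \eqref{eq:YD}.\hfill$\blacksquare$

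\begin{remark}
For $\nu=d^\pi$, the proof of Lemma~\ref{lem:ascent} shows that the term $8nBd_b\Gamma_t$ can be dropped. The potential then never decreases, however coarse the internal state is. With $\eta=(1-\beta)^2/(2\phi_{\max})$, the average gap is at most
\[
\sqrt{\frac{4M\phi_{\max}^2}{a(1-\beta)^3T}}+\frac{4\phi_{\max}d_b}{(1-\beta)^2}.
\]
For a fully observable MPG the proof applies with $s=w=\hat h_i=x$ and $d_b=0$. It removes the explicit factors $n$ and $\sqrt n$ from the $M$-dependent iteration complexities in \cite{Zhang} and \cite{Alatur}, although $a$, $M$ and $\phi_{\max}$ may themselves depend on $n$.
\end{remark}

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:team}}
Fix $i$, $\hat h_i$, $u_i$ and a time $k$. Let everyone follow $\pi$, except that agent $i$ plays $u_i$ at time $k$ if $\hat h_i^k=\hat h_i$. The return for a reward $r$ changes by $\beta^k\E^\pi[D_r(s^k)]$, where
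\[
D_r(s)=\sum_{u_{-i}}\pi_{-i}(u_{-i}|s)\,Q_r^\pi(s,u_i,u_{-i})-V_r^\pi(s)
\]
if $s$ is consistent with $\hat h_i$, and $D_r(s)=0$ otherwise. By \eqref{eq:potential}, this change is the same for $r=r_i$ and $r=\phi$. Take $k=0$ if $\nu=\xi$, and sum over $k$ if $\nu=d^\pi$. In both cases $\E_\nu[D_{r_i}]=\E_\nu[D_\phi]$. After division by $\nu(\hat h_i)$, the two sides are the advantage \eqref{eq:adv} computed from $r_i$ and from $\phi$.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:gap}}
Here and in the next proof, write $\pi=\pi^t$, $Q=Q_\phi^\pi$ and $V=V_\phi^\pi$, and drop the superscripts on $Q_i$, $A_i$ and $g_i$. Also write $\phi^k=\phi(x^k,u^k)$.

Let $\pi'=(\pi_i',\pi_{-i})\in\Pi$ and $f(s)=\sum_u\pi'(u|s)Q(s,u)-V(s)$, so that $\|f\|_\infty\leq B$. The usual telescoping sum \cite{KL} on the chain $s^k$ gives
\begin{align*}
\Phi(\pi')-\Phi(\pi)
&=\E^{\pi'}\sum_{k\geq0}\beta^k\big(\phi^k+\beta V(s^{k+1})-V(s^k)\big)\\
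&=\E_{d^{\pi'}}[f]/(1-\beta).
\end{align*}
By \eqref{eq:adv}, $\E_\nu[f|\hat h_i]=\sum_{u_i}\pi_i'(u_i|\hat h_i)A_i(\hat h_i,u_i)\leq\Gamma_t$. Since $\hat h_i$ contains $w$, also $\E_\nu[f|w]\leq\Gamma_t$. Now apply \eqref{eq:belief}.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:ascent}}
Let $\E$ without indices denote expectation under $d^\pi\otimes\pi$. By \eqref{eq:npg},
\[
L(s,u):=\log\frac{\pi^{t+1}(u|s)}{\pi(u|s)}=\sum_i(\alpha A_i-\log g_i).
\]
Put $L^j=L(s^j,u^j)$. A trajectory up to time $k$ has likelihood ratio $e^{L^0+\dots+L^k}$. Since $\phi\geq0$ and $e^z-1\geq z$, we obtain the bound of \cite{Ghosh}:
\begin{align}
\Phi(\pi^{t+1})-\Phi(\pi)
&=\E^\pi\sum_{k\geq0}\beta^k\phi^k\big(e^{L^0+\dots+L^k}-1\big)\notag\\
&\geq\E^\pi\sum_{j\geq0}L^j\sum_{k\geq j}\beta^k\phi^k
=\frac{\E[QL]}{1-\beta}.
\label{eq:lr}
\end{align}
The sums may be exchanged because $L$ is bounded.

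The advantage $A_i$ has mean zero under $\pi_i(\cdot|\hat h_i)$, and $|\alpha A_i|\leq1/2$. Using $e^z\leq1+z+z^2$ for $|z|\leq1$, we get
\[
\log g_i\leq g_i-1\leq\alpha^2\,\E[A_i^2\,|\,\hat h_i].
\]
As $0\leq\alpha Q\leq1/2$, this gives $\E[Q\log g_i]\leq\frac\alpha2\E[A_i^2]$. The zero mean also gives $\E[Q_iA_i]=\E[A_i^2]$. Therefore
\begin{equation}
\frac{\E[QL]}{\alpha}\geq\frac12\sum_i\E[A_i^2]-\sum_i\E[(Q_i-Q)A_i].
\label{eq:split}
\end{equation}

In the first sum, keep only a pair $(i,\hat h_i)$ at which $\Gamma_t$ is attained. This $\hat h_i$ has probability at least $1/M$, and its maximizing actions have conditional probability at least $a$. Hence $\sum_i\E[A_i^2]\geq a\Gamma_t^2/M$.

In the second sum, the $i$th term is $\E_{d^\pi}[f_i]$, where $f_i(s)=\sum_u\pi(u|s)(Q_i-Q)A_i$. Both $A_i$ and $w$ are functions of $(\hat h_i,u_i)$, so \eqref{eq:adv} gives $\E_\nu[f_i|w]=0$. In particular, the term vanishes if $\nu=d^\pi$. For either choice of $\nu$, the bound $|Q_i-Q|\leq B$ and the zero mean of $A_i$ give
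\[
|f_i(s)|\leq B\,\E\big[|A_i|\,\big|\,\hat h_i\big]
=2B\,\E\big[\max\{A_i,0\}\,\big|\,\hat h_i\big]\leq2B\Gamma_t.
\]
By \eqref{eq:belief}, each of the $n$ terms is at most $8Bd_b\Gamma_t$. Substituting both estimates into \eqref{eq:split} and using \eqref{eq:lr} proves the lemma.\hfill$\blacksquare$

\end{document}
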